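# From Five Taps to Six: On Measuring a Noiseless Centred Pulse of Either Polarity with a Single ReLU Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network made of one convolution channel, a ReLU and a linear layer can measure the radius of a bright centred pulse of unknown contrast. It has been argued that it cannot do so once dark pulses are also allowed. We show that it can, and find the filter length and weight size required. Our pulses are noiseless, have a minimum contrast $\delta\le\frac12$, and keep their edges about a filter length from each other and from the border. An explicit filter with six taps gives the exact radius in pixels at every resolution $D$. No shorter filter is exact on eight consecutive radii, although five taps come within half a pixel. For a fixed filter length and a number of radii proportional to $D$, exactness requires the product of the norms of the two layers to grow like $D^2$. Below this order, the worst-case error is asymptotically no better than if the contrast were not compensated at all. Noiseless centred disks are easier: a $2\times2$ edge filter with bounded weights gives their radius in whole pixels for both polarities.

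## 1 Introduction

When a trained neural network fails, its architecture may be unable to represent a solution, or solutions may exist that training does not reach. The two explanations call for different remedies, but they can rarely be told apart. Small geometric problems are one place where they can.

Dagès, Lindenbaum and Bruckstein [3] proposed such a problem. A convolutional neural network (CNN) with one hidden layer and one channel must estimate the radius of a centred pulse or disk whose foreground and background intensities are unknown. They designed every weight of a ReLU network for bright pulses, and observed that training fails when both polarities occur. Their Proposition 2 explains the failure for derivative filters. They extend it informally to other local filters, conclude that the architecture lacks expressiveness, and read their experiments on disks in the same way. As remedies, they suggest a second layer or an activation with a second plateau.

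Other work makes this conclusion plausible. Edges of unknown colours are not linearly separable from noise [7], trained ReLU layers tend to contain pairs of opposite filters [10], and deep fully convolutional networks with one channel are not universal [9]. Small CNNs also train poorly on disks that are not centred [2]. The known universality of single-filter layers [11] relies on growing depth, and does not apply to one layer.

In this paper, we ask how long the filter and how large the weights must be for one ReLU channel to handle both polarities. The argument in [3] treats the output weights as constant across the support of the filter. We keep their variation, and find that it is enough to carry the whole estimate. To our knowledge the question has not been studied before. All our results concern noiseless data.

(a) In one dimension, six taps suffice for exact estimation, and they are necessary as soon as there are eight consecutive radii. Five taps, the length used in [3], achieve an error of half a pixel.

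(b) We determine the order of the weights needed for exactness, and the best error possible with smaller weights. This gives a rigorous version of the obstruction in [3], valid for every filter.

(c) Plateaux of the activation are not needed, and in two dimensions a $2\times2$ edge filter with bounded weights handles both polarities.

The main designs are derived in the text. The remaining proofs are in the Appendix (App.).

## 2 Exercise on pulses of either polarity

### 2.1 Task and data

We measure lengths in pixels. There are $D=2N$ pixels, at the half-integers $x$ with $|x|<N$. The pulse of integer radius $n$ is

$$y_x=\begin{cases}f&\text{if }|x|<n,\\ b&\text{if }|x|>n.\end{cases}$$

Sampling a pulse of real radius gives this signal, with $n$ the rounded radius. We fix $0<\delta\le\frac12$ and let the intensities range over

$$\Theta=\{(f,b)\in[0,1]^2:\ |f-b|\ge\delta\}.$$

The contrast is $c=f-b$, and its sign is the polarity. The reference values in [3] are $D=32$ and $\delta=50/255$.

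### 2.2 Neural model

The filter $h$ has $k$ consecutive taps $h_\xi$, with $\xi=-\frac{k-1}2,\dots,\frac{k-1}2$, and $s$ denotes their sum. The network computes

$$\mathcal R(n,f,b)=b_a+\sum_w a(w)\,\sigma\Big(b_h+\sum_\xi h_\xi\,y_{w+\xi}\Big).$$

The window centres $w$ are integers for even $k$ and half-integers for odd $k$. The signal is padded with zeros, and a window is *interior* if it avoids the padding. Unless stated otherwise, $\sigma(t)=t_+=\max(t,0)$.

A radius is *admissible* if
$$\tfrac{k-1}2\le n\le N-k+1.$$
Then no window straddles both edges, and no window meets both the pulse and the padding. A network is *exact* on a set of radii if $\mathcal R(n,f,b)=n$ for these radii and all $(f,b)\in\Theta$.

A window straddles an edge at position $e$ exactly when $w=e+j$ with $j$ in
$$J=\{1-\tfrac k2,\ 2-\tfrac k2,\ \dots,\ \tfrac k2-1\}.$$
Define the *step response* $p_j=\sum_{\xi>-j}h_\xi$ for $j\in J$. The filter output is $sb+cp_j$ at $w=j-n$, and $sf-cp_j$ at $w=j+n$.

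The filter is *unbiased* if $s=0$. Every sequence $(p_j)_{j\in J}$ is the step response of an unbiased filter: extend it by zero and take $h_{1/2-j}=p_j-p_{j-1}$. Put

$$\varphi(t)=\sigma(b_h+t)-\sigma(b_h),\qquad \psi(t)=\varphi(t)+\varphi(-t),\qquad \chi(t)=\varphi(t)-\varphi(-t).$$

For an unbiased filter and an admissible radius,

$$\mathcal R(n,f,b)=\gamma(b)+\sum_{j\in J}\big[a(j-n)\,\varphi(cp_j)+a(j+n)\,\varphi(-cp_j)\big],\tag{1}$$

where $\gamma$ depends on $b$ only through the padded windows. Our designs give these windows weight zero, so that $\gamma$ is a constant. Our lower bounds allow them any weight. For the ReLU,

$$\psi(t)=(|t|-|b_h|)_+,\qquad \chi(t)=t+b_h\operatorname{sgn}t\quad\text{if }|t|\ge|b_h|,\tag{2}$$

and $\chi$ is linear on $[-|b_h|,|b_h|]$.

### 2.3 Can a neural engineer handle both polarities?

**Parabolic weight maps.** The designs of [3] read the position of an edge on an affine weight map. We instead let the two edges read large values that almost cancel. For a scale $\lambda$ and a shift $\tau$, take

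$$a(w)=\lambda\operatorname{sgn}(w)\,(w-\tau)^2$$

on the interior windows, and choose $b_a$ so that $\gamma=0$. Write $t_j=j-\tau$. Admissibility gives $j-n<0<j+n$, so $a(j+n)=\lambda(n+t_j)^2$ and $a(j-n)=-\lambda(n-t_j)^2$. For any activation, Equation (1) becomes

$$\mathcal R=2\lambda n\sum_j t_j\,\psi(cp_j)-\lambda\sum_j(n^2+t_j^2)\,\chi(cp_j).\tag{3}$$

The first sum is even in $c$, and its coefficients $t_j$ can have either sign. The taps thus act like separate channels that can be subtracted from one another. We must make the first sum constant and the second sum zero.

Let $S$ be the support of $p$ and let $e_j=\operatorname{sgn}p_j$. Choose $b_h=-\beta$ with $\beta=\delta\min_{j\in S}|p_j|$. By (2), with all sums taken over $S$,

$$\frac{\mathcal R}{\lambda}=2n\Big(|c|\sum|p_j|t_j-\beta\sum t_j\Big)-c\sum p_j(n^2+t_j^2)+\beta\operatorname{sgn}(c)\sum e_j(n^2+t_j^2).\tag{4}$$

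The output is therefore a nonzero multiple of $n$ whenever

$$\sum p_j=\sum p_jt_j^2=\sum|p_j|t_j=\sum e_j=\sum e_jt_j^2=0,\qquad \sum t_j\ne0.\tag{5}$$

**Solving the conditions.** Take $k=6$, $\tau=\frac16$ and $p=(6,-1,3,0,-8)$. On $S$, the numbers $6t_j$ are $-13,-7,-1,11$. Clearly $\sum p_j=\sum e_j=0$. The other three equalities in (5) are

$$6\cdot169-49+3-8\cdot121=0,\qquad -78-7-3+88=0,\qquad 13^2+1^2=7^2+11^2.$$

Finally $\sum t_j=-\frac53$, so $\lambda=\frac3{10\delta}$ gives $\mathcal R=n$.

For $k=5$, take $\tau=-\frac12$ and $p=(3,-3,1,-1)$, so that $t=(-1,0,1,2)$. The first four sums in (5) vanish, while $\sum e_jt_j^2=-2$ and $\sum t_j=2$. With $\lambda=-\frac1{4\delta}$, Equation (4) gives $n+\frac12\operatorname{sgn}c$. We have proved the following.

**Proposition 1.** *Take $b_h=-\delta$, $b_a=0$, and zero weights on the padded windows. For every $D$, every admissible $n$ and all $(f,b)\in\Theta$:*

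*(i) the filter $h=(8,-8,-3,4,-7,6)$ with $a(w)=\operatorname{sgn}(w)\dfrac{(6w-1)^2}{120\,\delta}$ gives $\mathcal R=n$;*

*(ii) the filter $h=(1,-2,4,-6,3)$ with $a(w)=-\operatorname{sgn}(w)\dfrac{(2w+1)^2}{16\,\delta}$ gives $\mathcal R=n+\frac12\operatorname{sgn}(f-b)$.*

The error in (ii) cannot be made zero, even with a biased filter or an oscillating weight map. Exactness imposes three linear recurrences on the two halves of $a$, and for short filters these are incompatible (see App. A.1).

**Proposition 2.** *No single-channel ReLU network with $k\le5$ is exact on eight consecutive admissible radii.*

For $D=32$ and $k=5$ there are eleven admissible radii. The architecture of [3] is thus one tap short of exactness on clean pulses.

### 2.4 What does exactness cost?

We measure the size of a network by
$$A=\|h\|_1\,\|a\|_\infty,$$
which does not change when a positive factor is moved between the layers. For fixed $\delta$, the bright-pulse design of [3] has $A=O(D)$ in our units. The designs above have $A$ of order $D^2$.

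**Stretching the filter.** A longer filter lowers the cost. Let $L\ge1$ be an integer, and let $G_i=G_{-i}>0$ for $i=-\frac{L-1}2,\dots,\frac{L-1}2$. Starting from the six-tap design, place the step response $p_jG_i$ at position $Lj+i$, and take $\tau=L/6$. The new filter has $k=5L+1$ taps, and $t_j$ is replaced by $Lt_j+i$.

Since $\sum i=\sum iG_i=0$, the five equalities in (5) still hold, and the last sum becomes $-\frac53L^2$. The network with

$$b_h=-\beta=-\delta\min_iG_i,\qquad a(w)=\operatorname{sgn}(w)\frac{(6w-L)^2}{120\,\beta L^2}\tag{6}$$

is therefore exact on all admissible radii. For $G\equiv1$, the filter has the same six nonzero taps as before, so $\|h\|_1=36$. Interior windows satisfy $|6w-L|\le3D$, and $k\le6L$. Hence $A\le100D^2/(\delta k^2)$.

**Ignoring the contrast.** Consider $M\ge2$ consecutive admissible radii, with mean $\bar n$ and standard deviation $\varsigma=\sqrt{(M^2-1)/12}$. The *naive network* has $h=(-1,1)$, $b_h=0$, $b_a=\bar n$ and the V-shaped map $a(w)=\theta(|w|-\bar n)$. It outputs

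$$\bar n+\theta|c|\,(n-\bar n).$$

With $\theta=2/(1+\delta)$, its worst error is $\kappa(M-1)/2$, where
$$\kappa=\frac{1-\delta}{1+\delta}.$$
If $n$ is uniform and independent of random intensities, the choice $\theta=\mathbb E|c|/\mathbb Ec^2$ gives the root mean squared error (RMSE) $\nu\varsigma$, where
$$\nu=\sqrt{1-(\mathbb E|c|)^2/\mathbb Ec^2}.$$

In App. A.2 we show that, to leading order, small weights can do no better.

**Proposition 3.** *Consider a single-channel ReLU network with $k$ taps and size $A$, on $M\ge2$ consecutive admissible radii.*

*(i) Its worst error over these radii and $\Theta$ is at least*
$$\kappa\,\frac{M-1}2-\frac32\,k\sqrt{\delta A}.$$

*(ii) Suppose that the filter is unbiased, that $n$ is uniform and independent of $(f,b)\in\Theta$, and that the law of $c$ is symmetric. Then its RMSE is at least*
$$\nu\varsigma-\frac{k^2A}{2\varsigma}.$$

By (i), exactness requires $A\ge\kappa^2(M-1)^2/(9\delta k^2)$. Since $\kappa\ge\frac13$, the stretched design is optimal up to an absolute constant when $k=5L+1$ and $M\ge D/4$. The cost of exactness is then of order $D^2/(\delta k^2)$. If instead $k^2A=o(M^2)$, both bounds are asymptotic to the errors of the naive network.

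For the intensity law of [3], $\nu\approx0.376$. The radii there have a standard deviation of about $3.70$ pixels, so the naive RMSE is about $1.39$ pixels. The value reported for the network trained on both polarities without noise is $1.51$. This is only a consistency check, because that experiment has blur and a small $D$.

### 2.5 Extensions

*Adding blur.* Suppose that the pulse is blurred by a known symmetric kernel $G$ with an odd number $L$ of positive taps, such as a truncated Gaussian. Take the filter of length $4L+2$ whose step response is $p_j$ at $Lj$ and zero elsewhere. Its composition with the blur is the stretched filter above. The weights (6) are therefore exact on blurred pulses, with interior windows and admissible radii defined for the combined length $5L+1$.

*Moving the centre.* Our designs need the two edges to move together. If one edge is fixed and the other takes $k\ge2$ consecutive positions, with the same separation from the first edge and the padding as before, no single-channel ReLU network with $k$ taps is exact (see App. A.3).

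*Changing the activation.* Adding a linear function to $\sigma$ leaves $\psi$ unchanged and adds a linear function to $\chi$. By (5), this does not affect (3). After rescaling $a$ and adjusting $b_a$, the six-tap design thus works for the leaky ReLU and for the absolute value, which have no plateau. More generally, App. A.4 proves the following.

**Proposition 4.** *Consider single-channel networks with activation $\sigma$.*

*(i) Suppose that $\sigma$ agrees with two different polynomials immediately to the left and to the right of some point. Then there is a filter, independent of $D$, for which some network is exact on all admissible radii.*

*(ii) If $\sigma$ is real analytic on $\mathbb R$, or if $\sigma(t)=(e^t-1)_+$, then no network of any filter length is exact on two admissible radii.*

The function $(e^t-1)_+$ has the same plateau as the ReLU. One plateau is therefore neither necessary nor sufficient. A continuous piecewise polynomial activation allows exact estimation if and only if it is not a polynomial. The same condition governs approximation by wide networks [8], but here the answer is exact and uses one channel.

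## 3 From pulses to disks

A centred pulse has two symmetries, while a centred digital disk has eight. On a disk, one filter therefore provides the responses of its eight rotated and reflected copies, which group convolutions [1] would hold in separate channels. We use these copies to cancel the contrast.

The pixels are now the points $x\in(\mathbb Z+\frac12)^2$ with $\|x\|_\infty<N$. The image equals $f$ if $\|x\|_2\le r$ and $b$ otherwise, where $1/\sqrt2\le r\le N-1$. We take $b_h=-\delta$ and the edge filter

$$h(\xi)=3\xi_1+\xi_2,\qquad \xi\in\{\pm\tfrac12\}^2.$$

Its taps are $\pm1$ and $\pm2$. Its interior windows are centred at the integer points $w=(i,j)$ with $\|w\|_\infty\le N-1$.

Call a window *mixed* if it has pixels both inside and outside the disk. All mixed windows are interior. The filter output is $c\,g(w)$, where $g(-w)=-g(w)$, and $g$ vanishes on the windows that are not mixed. A mixed window is of one of two kinds.

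- One or three of its pixels are inside. The exceptional pixel is the nearest to the origin or the farthest from it. Then $|g|=2$ if $ij>0$, and $|g|=1$ if $ij<0$.
- Two of its pixels are inside. They form the inner column if $|i|>|j|$, and then $|g|=3$. They form the inner row if $|i|<|j|$, and then $|g|=1$.

For an even weight map, pairing $w$ with $-w$ gives

$$\mathcal R=b_a+\frac12\sum_{w\text{ mixed}}a(w)\big(|c|\,|g(w)|-\delta\big).\tag{7}$$

To remove the term in $|c|$, define
$$\Lambda(i,j)=1-3\operatorname{sgn}(ij)-2\operatorname{sgn}(|i|-|j|),$$
with $\operatorname{sgn}0=0$. Windows in the same orbit under the symmetries of the square have the same number of inside pixels, and the central window is never mixed. The table lists one window from each pair $\pm w$. A dash marks a case that cannot occur.

| Orbit | Position | $\Lambda$ | $\lvert g\rvert$, one or three inside | $\lvert g\rvert$, two inside |
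|---|---|---|---|---|
| generic | $ij>0$, $\lvert i\rvert>\lvert j\rvert$ | $-4$ | 2 | 3 |
| generic | $ij>0$, $\lvert i\rvert<\lvert j\rvert$ | 0 | 2 | 1 |
| generic | $ij<0$, $\lvert i\rvert>\lvert j\rvert$ | 2 | 1 | 3 |
| generic | $ij<0$, $\lvert i\rvert<\lvert j\rvert$ | 6 | 1 | 1 |
| axes | $j=0$ | $-1$ | – | 3 |
| axes | $i=0$ | 3 | – | 1 |
| diagonals | $i=j$ | $-2$ | 2 | – |
| diagonals | $i=-j$ | 4 | 1 | – |

On every mixed orbit, $\Lambda|g|$ has mean $0$ and $\Lambda$ has mean $1$. Let $\mu$ be any function invariant under the symmetries of the square, and take $a=-2\Lambda\mu/\delta$. Equation (7) becomes

$$\mathcal R=b_a+\sum_{w\text{ mixed}}\mu(w).\tag{8}$$

The network now counts $2\times2$ configurations of the underlying binary image, which is a classical way to measure perimeters [4, 6].

The digital disk has width and height $2n(r)$, where
$$n(r)=\Big\lfloor\sqrt{r^2-\tfrac14}+\tfrac12\Big\rfloor.$$
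Its boundary is a simple closed lattice path made of four monotone staircases, so its length is $8n(r)$. The vertices of this path are the centres of the mixed windows. Hence $\mu\equiv\frac18$ and $b_a=0$ give $\mathcal R=n(r)$, with $\|a\|_\infty\le\frac3{2\delta}$.

We can also recover all the subpixel information. Let $x$ be a pixel with positive coordinates, and consider the windows centred at $x+(l+\frac12)(1,1)$ for $l=0,1,\dots$. The nearest pixel of window $l$ is $x+l(1,1)$, and its farthest pixel is $x+(l+1)(1,1)$. Exactly one of these windows is mixed if $\|x\|_2\le r$, and none is otherwise.

Let $\mu$ be the indicator of this ray of windows, averaged over the eight symmetries. The sum in (8) is then $1$ if $r\ge\|x\|_2$ and $0$ otherwise. Since the digital disks are nested, every function of the digital disk is a linear combination of these step functions. This proves our last result.

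**Proposition 5.** *Consider noiseless centred disks with $1/\sqrt2\le r\le N-1$ and $(f,b)\in\Theta$, and a single ReLU channel with the filter $h(\xi)=3\xi_1+\xi_2$ and bias $-\delta$.*

*(i) The map $a=-\Lambda/(4\delta)$, which is bounded independently of $D$, gives $\mathcal R=n(r)$ with $b_a=0$.*

*(ii) Every real function of the digital disk is computed exactly by some output layer.*

If $r$ is random and independent of the intensities, (ii) includes its conditional mean given the image. On these disks, one ReLU channel thus attains the smallest mean squared error of any estimator.

## 4 Conclusion

We asked whether polarity limits what a single ReLU channel can express. For noiseless centred pulses it does so only narrowly: five taps can come within half a pixel, and six taps are exact. The large errors come from a limit on the weights. For a fixed filter length and a range of radii proportional to $D$, a network of size $o(D^2)$ is asymptotically no better in the worst case than one that ignores the contrast. On noiseless disks, the additional symmetries remove this cost.

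We claim no robustness to noise, which large weights amplify, and no result on what training finds. The smallest worst-case error attainable with three, four or five taps and unrestricted weights remains open.

## A Details for the exercise on pulses

We use one observation repeatedly. An interior window has pre-activation $b_h+sb+cg$, where $g$ is its response to the indicator of the pulse. The padded windows do not depend on the admissible radius. The difference between the outputs at two admissible radii is therefore a finite sum

$$\Delta(f,b)=\sum_g\alpha_g\,\sigma(b_h+sb+cg),\qquad\sum_g\alpha_g=0,\tag{9}$$

over distinct reals $g$, with coefficients independent of $(f,b)$. For the ReLU, $\Delta$ is positively homogeneous of degree one in the pair $(b_h+sb,\,c)$.

### A.1 Five taps are not enough

We prove Proposition 2. Suppose that a network with $k\le5$ is exact on eight consecutive admissible radii.

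*The filter is unbiased.* For two successive radii, $\Delta=1$ on $\Theta$. If $s\ne0$, the pair $(b_h+sb,c)$ covers an open set, on which a homogeneous function of degree one cannot equal $1$. If $s=b_h=0$, then $\Delta$ is homogeneous in $c$, which is also impossible. Hence $s=0$ and $\beta:=|b_h|>0$.

*The padding does not help.* Fix $n$ in (1). Taking $c=\delta$ shows that $\gamma$ is constant on $[0,1-\delta]$. Taking $c=-\delta$ shows that it is constant on $[\delta,1]$. These intervals meet, so $\gamma$ is a constant.

*Three recurrences.* Put $u(x)=a(-x)$ and $v(x)=a(x)$. Adding and subtracting (1) at contrasts $c$ and $-c$ gives, for $\delta\le c\le1$,

$$\sum_j\big[v(n+j)+u(n-j)\big]\psi(cp_j)=2(n-\gamma),\qquad \sum_j\big[v(n+j)-u(n-j)\big]\chi(cp_j)=0.$$

Choose an open interval of contrasts on which $S=\{j:c|p_j|>\beta\}$ does not change. Let $z^j$ denote the shift $(z^jv)(n)=v(n+j)$, and let a bar denote the substitution $z\mapsto z^{-1}$. Define

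$$T=\sum_{j\in S}z^j,\qquad W=\sum_{j\in S}|p_j|z^j,\qquad E=\sum_{j\in S}\operatorname{sgn}(p_j)z^j.$$

By (2), both identities are affine in $c$ on the chosen interval. We compare both coefficients in the first identity and the constant term in the second. At the eight radii,

$$Tv+\bar Tu=\ell,\qquad Wv+\bar Wu=0,\qquad Ev-\bar Eu=0,\tag{10}$$

where $\ell(n)=-2(n-\gamma)/\beta$. Since $\ell$ is not constant, $S$ is nonempty and $W(1)>0$.

*The signs are balanced.* Apply the operators
$$W\bar E+\bar WE,\qquad -(T\bar E+\bar TE),\qquad \bar TW-T\bar W$$
to the three equations (10) respectively, and add. The terms in $u$ and $v$ cancel. These operators involve integer shifts of at most $3$, so at the two middle radii we obtain
$$(W\bar E+\bar WE)\,\ell=0.$$
A Laurent polynomial invariant under the bar acts on an affine function as multiplication by its value at $1$. Thus $2W(1)E(1)\ell$ vanishes at two points, and $E(1)=0$.

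The sets $S_\pm=\{j\in S:\pm p_j>0\}$ therefore have the same size. Since $|J|\le4$, either $S_-$ is a translate of $S_+$, or $k=5$ and the signs of $p$ are $\pm(+,-,-,+)$.

*Translates.* Suppose that $S_-=S_++m$, where $1\le|m|\le3$, and put $I=\sum_{j\in S_+}z^j$. The sum and the difference of the first and third equations in (10) are
$$2Iv+2z^{-m}\bar Iu=\ell,\qquad 2z^mIv+2\bar Iu=\ell.$$
The second left side is the first one shifted by $m$. Hence $\ell(n+m)=\ell(n)$ for some $n$, a contradiction.

*The remaining pattern.* Here
$$T=\bar T=z^{-3/2}(1+z)(1+z^2),\qquad E=\bar E=\pm z^{-3/2}(1+z)(1-z)^2.$$
Write $W+\bar W=z^{-3/2}U$ and $W-\bar W=z^{-3/2}(1-z)V$. Then $U$ and $V$ are polynomials of degrees at most $3$ and $2$, and $U(1)>0$. Equations (10) become

$$T(v+u)=\ell,\qquad z^{-3/2}\big[U(v+u)+(1-z)V(v-u)\big]=0,\qquad E(v-u)=0.$$

Apply $1-z^4=(1-z)(1+z)(1+z^2)$ to the middle equation and evaluate at the smallest radius. Using only the first five radii, we get

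$$0=U(1-z)\,T(v+u)\pm V(1+z^2)\,E(v-u)=U(1-z)\,\ell=\frac{2U(1)}\beta,$$

where juxtaposition denotes the product of operators, and $U(1)$ is the value of $U$ at $1$. This contradiction completes the proof. ∎

### A.2 Small weights do not compensate the contrast

We prove Proposition 3. Let $\mathcal E$ be the worst error, and put $\beta_0=b_h+s/2$.

*First case: $|\beta_0|<|s|/2$.* Then $m=-b_h/s$ lies in $(0,1)$. The intensities $(f,b)=(1,0)$ and $(f,b)=(\delta+(1-\delta)m,\ (1-\delta)m)$ belong to $\Theta$. They give $(b_h+sb,c)=(b_h,1)$ and $(\delta b_h,\delta)$. Applying homogeneity in (9) to the two extreme radii yields
$$M-1-2\mathcal E\le\delta(M-1+2\mathcal E).$$
So $\mathcal E\ge\kappa(M-1)/2$, and (i) holds.

*Second case: $|\beta_0|\ge|s|/2$.* This case includes all unbiased filters. For $\delta\le c\le1$, let $\bar{\mathcal R}(n,c)$ be the average of the outputs at the two intensity pairs $(f,b)=(\frac{1\pm c}2,\frac{1\mp c}2)$.

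For these two signals, each interior window has pre-activations $\beta_0\pm cq$ for some $q$. Its average activation is
$$\sigma(\beta_0)+\tfrac12(c|q|-|\beta_0|)_+.$$
Away from the edges, $|q|=|s|/2$ and the second term vanishes. At $w=j\pm n$, we have $|q|=q_j$, where $q_j:=|p_j-s/2|\le\|h\|_1/2$.

Let $\omega$ be supported on the $M$ radii, with $\sum\omega(n)=0$, and put $\|\omega\|_{TV}=\sum_{n\in\mathbb Z}|\omega(n+1)-\omega(n)|$. The terms independent of $n$ drop out of

$$\rho(c):=\sum_n\omega(n)\bar{\mathcal R}(n,c)=\frac12\sum_{j\in J}X_j\,(cq_j-|\beta_0|)_+,$$

where $X_j=\sum_n\omega(n)[a(j+n)+a(j-n)]$. Summation by parts gives $|X_{j+1}-X_j|\le2\|a\|_\infty\|\omega\|_{TV}$. All the $X_j$ therefore lie within $k\|a\|_\infty\|\omega\|_{TV}$ of a single number $X$.

Put $\Psi(c)=\frac12\sum_j(cq_j-|\beta_0|)_+$. Then $0\le\Psi(c)\le kc\|h\|_1/4$, the ratio $\Psi(c)/c$ is nondecreasing, and

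$$|\rho(c)-X\Psi(c)|\le\tfrac14\,k^2A\,\|\omega\|_{TV}\,c.\tag{11}$$

*Proof of (i).* Put $B=k\sqrt{\delta A}$. The claim is trivial if $B\ge(M-1)/2$. Otherwise $L=\lfloor B\rfloor+1$ is at most $M/2$. Let $\omega$ equal $1/L$ on the $L$ largest radii, $-1/L$ on the $L$ smallest, and zero elsewhere. Then $\|\omega\|_{TV}\le4/L$ and $|\rho(c)-(M-L)|\le2\mathcal E$.

Write $\eta=k^2A/L$. If $X\ge0$, then (11) and $\Psi(\delta)\le\delta\Psi(1)$ give $\rho(\delta)\le\delta\rho(1)+2\delta\eta$. If $X<0$, then $\rho(\delta)\le\delta\eta$. In both cases,
$$M-L-2\mathcal E\le\delta(M-L+2\mathcal E)+2\delta\eta.$$
Since $\delta\eta=B^2/L\le B$ and $L-1\le B$, we conclude that
$$\mathcal E\ge\kappa\frac{M-L}2-B\ge\kappa\frac{M-1}2-\frac32B.$$

*Proof of (ii).* Take $\omega(n)=(n-\bar n)/(M\varsigma^2)$ on the $M$ radii. Then $\sum\omega(n)n=1$, $\sum\omega(n)^2=1/(M\varsigma^2)$ and $\|\omega\|_{TV}\le2/\varsigma^2$.

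By (1), the sum $\rho_0(c)=\sum\omega(n)\mathcal R(n,f,b)$ depends only on $c$, and $\rho$ is its even part. The Cauchy–Schwarz inequality, followed by convexity and the symmetry of $c$, gives
$$\mathbb E(\mathcal R-n)^2\ge\varsigma^2\,\mathbb E(1-\rho_0(c))^2\ge\varsigma^2\,\mathbb E(1-\rho(|c|))^2.$$
By (11) and the triangle inequality in $L^2$, it remains to show that $\mathbb E(1-X\Psi(|c|))^2\ge\nu^2$.

This is clear if $X\le0$. Otherwise, write $C=|c|$ and $X\Psi(C)=C\,H(C)$, with $H$ nondecreasing. Let $\theta=\mathbb EC/\mathbb EC^2$, so that $1/\theta\in[\delta,1]$ and $\mathbb E[(1-\theta C)C]=0$. Then

$$\mathbb E\big[(1-\theta C)\,C\,(\theta-H(C))\big]=\mathbb E\big[(1-\theta C)\,C\,(H(1/\theta)-H(C))\big]\ge0.$$

Expanding the square of $(1-\theta C)+C(\theta-H(C))$ now gives
$$\mathbb E(1-CH(C))^2\ge\mathbb E(1-\theta C)^2=\nu^2.\qquad∎$$

### A.3 Pulses with one fixed edge

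Let the right edge $e$ take $k\ge2$ consecutive positions, and suppose that the output is the half-width for all intensities in $\Theta$. As in App. A.1, homogeneity forces $s=0$ and $\beta=|b_h|>0$.

Put $v(w)=a(w+1)-a(w)$. Subtract the outputs at successive positions, and add the results for $c$ and $-c$. This gives $\sum_jv(e+j)\psi(cp_j)=1$ at $k-1$ consecutive positions $e$.

With $T$ and $W$ as in App. A.1, we obtain $Tv=-1/\beta$ and $Wv=0$ at these positions. In particular $S$ is nonempty. At the midpoint of these positions,
$$-W(1)/\beta=WTv=TWv=0,$$
which contradicts $W(1)>0$. ∎

### A.4 Other activations

We prove Proposition 4.

*Proof of (i).* We use (3) with $k$ even and $\tau=0$. For a gain $g>0$ and a nonzero integer $L$, consider the block of step responses
$$p_L=p_{7L}=g,\qquad p_{5L}=p_{-5L}=-g.$$
Since $\chi$ is odd and $1^2+7^2=5^2+5^2$, this block contributes nothing to the second sum in (3). It contributes $8L\psi(cg)$ to the first.

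For a nonzero integer $m$, the two blocks with parameters $L$ and $m-L$ thus contribute $8m\psi(cg)$. For large $L$, their eight positions are distinct and avoid any given finite set. Hence, for any gains $g_i>0$ and nonzero integers $m_i$, there is a filter, independent of $D$, for which

$$\mathcal R=16\lambda n\sum_im_i\,\psi(cg_i).\tag{12}$$

Suppose that $\sigma=P$ on $(t_0-\varepsilon,t_0)$ and $\sigma=P+Q$ on $(t_0,t_0+\varepsilon)$, where $P$ and $Q\ne0$ are polynomials of degree at most $d$. Choose $0<g<\varepsilon/(d+2)$, and choose $b_h\in(t_0-\delta g,t_0)$ with $Q(b_h)\ne0$. For $\delta g\le t\le(d+1)g$, the function $\psi$ equals the polynomial
$$\Pi(t)=P(b_h+t)+Q(b_h+t)+P(b_h-t)-2P(b_h).$$

Take $g_i=ig$ and $m_i=(-1)^{i-1}\binom{d+1}i$ for $1\le i\le d+1$. The finite difference of order $d+1$ of a polynomial of degree at most $d$ is zero [5]. For $\delta\le|c|\le1$, the sum in (12) therefore equals $\Pi(0)=Q(b_h)$. The choice $\lambda=1/(16Q(b_h))$ gives $\mathcal R=n$.

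*Proof of (ii).* Exactness on two radii makes $\Delta$ in (9) a nonzero constant on $\Theta$. If $\sigma$ is analytic, then $\Delta$ equals this constant on all of $\mathbb R^2$. But $\Delta=0$ when $f=b$, a contradiction.

Now let $\sigma(t)=(e^t-1)_+$. Take an open subset of $\Theta$ on which the set of terms in (9) with positive argument is fixed, and call these terms active. On this subset,
$$\Delta=\sum_{g\text{ active}}\alpha_g\big(e^{b_h+sb+cg}-1\big).$$
Exponentials of distinct linear forms in $(b,c)$ are linearly independent. So $\alpha_g=0$ for every active $g$ with $(s,g)\ne(0,0)$.

Since $\Delta\ne0$, we must have $s=0$ and $\Delta=\alpha_0\sigma(b_h)$. In particular $b_h>0$ and $\alpha_0\ne0$. Every $g\ne0$ is then active for one of the two polarities, so $\alpha_g=0$ for all $g\ne0$. This contradicts $\sum_g\alpha_g=0$. ∎
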